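# Sharp Tuning Thresholds for Feature Selection in Overspecified Finite Mixture of Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double-penalized likelihood estimator of Khalili, Liu, Nguyen and Ho for sparse mixtures of regressions fitted with too many components. Their sparsity theorem requires strong identifiability, a fixed number $p$ of features, and a tuning parameter $\lambda_n\gg(\log n/n)^{1/4}$. We relax all three requirements. For Gaussian, Poisson and Binomial mixtures, including the Gaussian model with unknown intercepts and variances, sparsity is recovered as soon as $n\lambda_n^2$ diverges and exceeds a constant multiple of $\log p$. The dimension may grow as long as $\log p=o(n)$, and the order of the threshold cannot be lowered. For general smooth kernels the same holds with $\log(np)$ in place of $\log p$. We also determine the fate of the surplus components. Depending on an explicit ratio of the two penalties, they either duplicate the sparsest true components or receive vanishing weights and zero regression vectors. The tuning recommended by Khalili et al. falls in the second regime, so their clustering theorem needs a correction, which we provide.

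## 1 Introduction

A finite mixture of regressions (FMR) describes a population made of several unobserved groups, each with its own regression of a response $Y$ on features $X\in\mathbb R^p$. Typically only a few features matter within a group, and the number $K_0$ of groups is unknown. The relevant features must then be selected from a model whose order is uncertain.

Penalized likelihood for this problem is well developed when $K_0$ is given. Khalili and Chen (2007) proved selection consistency in fixed dimension, Khalili and Lin (2013) allowed a diverging dimension, and Städler et al. (2010) obtained oracle inequalities for $p\gg n$. If the fitted order $K$ exceeds $K_0$, the Fisher information is singular. The mixing measure is then estimated at rate $n^{-1/4}$ in strongly identifiable models, and more slowly in Gaussian models with unknown means and variances (Chen, 1995; Ho and Nguyen, 2016; Ho et al., 2022; Manole and Ho, 2022).

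The work closest to ours is Khalili, Liu, Nguyen and Ho (2026), abbreviated KLNH. They keep $K>K_0$ and penalize both small weights and regression coefficients. Their main result, Theorem 2, states that the true zeros are estimated as zeros throughout each Voronoi cell. It assumes strong identifiability and fixed $p$, and for SCAD and MCP it requires $\lambda_n\gg(\log n/n)^{1/4}$. They leave weakly identifiable models and high dimensions open.

Two other studies are related. Yoshida and Yoshida (2023) prove selection consistency for non-identifiable models of fixed dimension. They require the sparse submodel to be regular, which fails when two fitted components share a true atom. The preprint arXiv:2612.08610 studies $\ell_1$-penalized likelihood for overspecified high-dimensional Gaussian location mixtures with known covariance.

The order $n^{-1/4}$ enters the argument of KLNH because the score is bounded through the parameter error. We compare values of the likelihood instead. A small spurious coefficient can survive only if the likelihood has slope of order $n\lambda_n$ in that coordinate. Following this slope would raise the likelihood by order $n\lambda_n^2$, which a uniform bound on the likelihood ratio forbids. No convergence rate for the atoms is needed.

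Our contributions are the following. First, we prove sparsity recovery for $\lambda_n$ of order $(\log p/n)^{1/2}$, without strong identifiability and with $\log p=o(n)$ (Theorem 1). Second, we locate the threshold between merging and emptying of the surplus components, with its exact constant (Theorem 2). Third, we show that the order of $\lambda_n$ is optimal; for fixed $p$, the condition $\sqrt n\lambda_n\to\infty$ is necessary and sufficient (Theorem 3). Fourth, with a stronger weight penalty, ordinary identifiability suffices (Theorem 4).

Several ideas in the proofs come from earlier work. The choice between merging and emptying has a Bayesian counterpart in Rousseau and Mengersen (2011), where the threshold is set by the prior on the weights. Local entropy bounds for mixtures were developed by Gassiat and van Handel (2014), and through moments by Doss et al. (2023). Factoring a density difference through generators of an ideal is familiar from Watanabe (2009). Our use of Maurey's sampling argument follows Barron et al. (2008). The differential operators in Appendix C.1 are those of Liu and Moitra (2021).

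Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. The appendices contain the regularity conditions and all proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\operatorname{supp}\beta=\{l:\beta_l\ne0\}$, and $W_r$ for the Wasserstein distance of order $r$.

## 2 Sparse finite mixture of regressions

Let $X\in[-1,1]^p$ have law $P_X$. Let $f(y;\theta)$, $\theta=(\eta,\phi)$, be a density with respect to a $\sigma$-finite measure $\nu$, where $\eta$ is a linear predictor and $\phi$ a dispersion. An atom is a point
$$\Phi=(\alpha,\beta,\phi)\in\Theta=\Omega_0\times\Omega_1\times\Omega_2,\qquad \Omega_1=\{\beta\in\mathbb R^p:\|\beta\|_1\le R\}.$$
Here $\Omega_0\subset\mathbb R$ and $\Omega_2\subset(0,\infty)$ are compact intervals, possibly single points. Thus $\theta(x,\Phi)=(\alpha+x^\top\beta,\phi)$ lies in a compact rectangle $T$ that does not depend on $p$.

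Let $\mathcal G_K$ be the set of lists $G=(\pi_j,\Phi_j)_{j\in[K]}$ with positive weights summing to one. Atoms may coincide, and we also write $G$ for the measure $\sum_j\pi_j\delta_{\Phi_j}$. The conditional density of $Y$ is
$$q_G(y|x)=\sum_{j=1}^K\pi_jf(y;\theta(x,\Phi_j)).$$

We call three kernels *standard*: the Gaussian $N(\eta,\phi)$, the Poisson with log link, and the Binomial with logit link and at least $2K-1$ trials. For the last two, $\Omega_2$ is a point.

The data $(X_i,Y_i)$, $i\in[n]$, are independent with conditional density $q_0=q_{G_0}$. The measure $G_0=\sum_{k=1}^{K_0}\pi_k^0\delta_{\Phi_k^0}$ has $K_0<K$ distinct atoms, positive weights, and $\|\beta_k^0\|_1<R$. Put
$$S_k=\operatorname{supp}\beta_k^0,\quad p_k=|S_k|,\quad S=\bigcup_kS_k\neq\emptyset,\quad s_0=\sum_kp_k,\quad s_*=\min_kp_k .$$
The order $K$, the sets $S_k$, the true parameter values and the law of $X_S$ are fixed. The dimension $p$ and the law of the other features given $X_S$ may change with $n$. The Hellinger distance to the truth is defined by
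$$h^2(G)=\iint(\sqrt{q_G}-\sqrt{q_0})^2\,d\nu\,dP_X .$$

## 3 Estimation and feature selection in overspecified FMR

### 3.1 The double-penalized likelihood

Let $\ell_n(G)=\sum_i\log q_G(Y_i|X_i)$ and $L_n(G)=\ell_n(G)-\operatorname{pen}(G)$, where
$$\operatorname{pen}(G)=C_n\sum_{j=1}^K\log\frac1{\pi_j}+n\sum_{j=1}^K\sum_{l=1}^pr_{\lambda_n}(\beta_{jl}). \tag{1}$$
Following KLNH, a global maximizer $\widehat G_n$ of $L_n$ over $\mathcal G_K$ is called an overspecified maximum penalized likelihood estimator (OMPLE). The first term in (1), due to Chen and Kalbfleisch (1996), is the weight penalty that KLNH implement, with $C_n$ constant.

The main examples of $r_{\lambda_n}$ are SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). With shape parameter $b$, they level off at the heights $c_n=(b+1)\lambda_n^2/2$ and $c_n=b\lambda_n^2/2$, respectively.

### 3.2 The price of a surplus component

A rough calculation explains the results below. A surplus component can copy a true atom. This leaves the likelihood unchanged, but the nonzero coefficients are charged again, at a cost of at least $nc_ns_*$. Alternatively, it can take $\beta=0$ and a small weight $\pi$, at a cost of about $n\pi^2+C_n\log(1/\pi)$. The minimum over $\pi$ is $C_n\log(1/\lambda_n)$ up to smaller terms. We should therefore compare $s_*$ with
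$$\kappa_n=\frac{C_n\log(1/\lambda_n)}{nc_n}. \tag{2}$$

## 4 Asymptotic Study

### 4.1 Preliminaries

The smoothness of the kernel is governed by Condition (R) in Appendix A.2, which the standard kernels satisfy. We replace strong identifiability by the following condition.

**(W)** For each $\delta>0$ there is a constant $A_\delta$, independent of $n$, with the following property for all $G\in\mathcal G_K$. If an atom of one of $G$, $G_0$ is at distance more than $\delta$ from every atom of the other, then its weight is at most $A_\delta h(G)$.

Any inequality $h(G)\ge cW_r^r(G,G_0)$ implies (W). The case $r=2$ is the consequence of strong identifiability used by KLNH (their Proposition C.1, together with compactness). Proposition C.1 below proves (W) for all standard kernels under a nondegeneracy condition on $X$. This covers the Gaussian model with unknown intercepts and variances, which is not strongly identifiable.

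The penalties satisfy two conditions.

**(P0)** $\inf_nC_n>0$ and $C_n=o(n\lambda_n^2)$.

**(P1)** $\lambda_n\to0$, and $r_{\lambda_n}$ is lower semicontinuous with $r_{\lambda_n}(0)=0$. For a constant $a\in(0,1]$ and numbers $c_n\in[a\lambda_n^2,\lambda_n^2/a]$,
$$a\,c_n\min(|t|/\lambda_n,1)\le r_{\lambda_n}(t)\le c_n\ \text{ for all }t,\qquad r_{\lambda_n}(t)=c_n\ \text{ for }|t|\ge\lambda_n/a .$$

SCAD, MCP and the capped $\ell_1$ penalty satisfy (P1). For constant $C_n$, Condition (P0) says exactly that $\sqrt n\lambda_n\to\infty$.

Let $\widehat I_k$ index the fitted atoms whose nearest true atom is $\Phi_k^0$, with ties broken arbitrarily. The *sparsity property* in Theorem 2 of KLNH is
$$\widehat\beta_{jl}=0\quad\text{for all }k\in[K_0],\ j\in\widehat I_k,\ l\notin S_k. \tag{3}$$

Fix $\delta_0>0$ smaller than half of every distance between true atoms and half of every nonzero $|\beta^0_{kl}|$, and such that $\|\beta_k^0\|_1+\sqrt{p_k}\,\delta_0<R$ for all $k$. For $\delta\in(0,\delta_0]$ define
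$$\widehat J_k=\{j:\|\widehat\Phi_j-\Phi_k^0\|\le\delta\},\qquad \widehat J_0=[K]\setminus\bigcup_{k=1}^{K_0}\widehat J_k .$$
Then $\widehat J_k\subset\widehat I_k\subset\widehat J_k\cup\widehat J_0$. Finally, set
$$\xi_n=\log(2p)\ \text{ for a standard kernel},\qquad \xi_n=\log(np)\ \text{ otherwise}.$$

### 4.2 Main Results

**Theorem 1.** *Assume (R), (W), (P0) and (P1). There is a constant $M$ such that, if*
$$n\lambda_n^2\ge M\xi_n \tag{4}$$
*for all large $n$, then the following holds for each $\delta\in(0,\delta_0]$. With probability tending to one, every OMPLE satisfies:*

*(i) for each $k\in[K_0]$, the set $\widehat J_k$ is nonempty, and $\operatorname{supp}\widehat\beta_j=S_k$ for all $j\in\widehat J_k$;*

*(ii) for all $j\in\widehat J_0$, $\widehat\beta_j=0$ and $\widehat\pi_j\le A'_\delta\lambda_n$, where $A'_\delta$ is a constant.*

*In particular, (3) holds with probability tending to one. Moreover, $W_1(\widehat G_n,G_0)\to0$ in probability.*

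The next result shows which of the two kinds of fitted atom the surplus components become.

**Theorem 2.** *Fix $\gamma>0$. Under the assumptions of Theorem 1, with $M$ now allowed to depend on $\gamma$, the following hold with probability tending to one.*

*(i) If $\kappa_n\ge s_*+\gamma$ for all large $n$, then $\widehat J_0=\emptyset$, and $|\widehat J_k|=1$ whenever $p_k>s_*$.*

*(ii) If $\kappa_n\le s_*-\gamma$ for all large $n$, then $|\widehat J_k|=1$ for all $k\in[K_0]$, and $|\widehat J_0|=K-K_0$.*

*In case (i), for a standard kernel, the fitted weights are bounded away from zero in probability.*

The order of $\lambda_n$ in Theorem 1 cannot be improved.

**Theorem 3.** *Consider a standard kernel, and assume (W), (P1) and $\inf_nC_n>0$. Let $\mathcal S_n$ be the event that some OMPLE satisfies (3).*

*(i) Let $p$ and $P_X$ be fixed, and suppose that some feature outside $S$ is not almost surely a function of $X_S$. If $n\lambda_n^2+C_n=O(1)$, then $\limsup_n\mathbb P_0(\mathcal S_n)<1$.*

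*(ii) Let $p\to\infty$ with $\log p=o(n)$. Suppose that the features outside $S$ are independent of $X_S$ and are independent draws from a fixed nondegenerate symmetric law. There is $\epsilon_0>0$ such that $n\lambda_n^2+C_n\le\epsilon_0\log p$ implies $\mathbb P_0(\mathcal S_n)\to0$.*

Finally, a stronger weight penalty removes the need for (W).

**Theorem 4.** *Let $p$ and $P_X$ be fixed, and assume (R) and (P1). Suppose that $G_0$ is the only mixing measure with at most $K$ atoms for which $h(G)=0$. There are constants $\zeta_0,M>0$ with the following property. If $C_n=\zeta nc_n$ for a fixed $\zeta\in(0,\zeta_0]$, and $n\lambda_n^2\ge M\log n$, then with probability tending to one $\widehat J_0=\emptyset$ and conclusion (i) of Theorem 1 holds.*

**Remark 1.** In the setting of Theorem 3(i), with constant $C_n$, the sparsity property holds with probability tending to one if and only if $\sqrt n\lambda_n\to\infty$. Overspecification therefore leaves the admissible range of $\lambda_n$ the same as in a regular model.

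**Remark 2.** Suppose $s_*\ge1$. A constant $C_n$ and $\lambda_n\gg(\log n/n)^{1/4}$, as in KLNH, give $\kappa_n\to0$. By Theorems 1 and 2(ii), $K-K_0$ fitted atoms then have vanishing weights and stay away from all true atoms.

This contradicts parts (ii) and (iii) of their Theorem 1, which assert that no weight vanishes and that every fitted atom approaches a true one. A concrete instance is the Gaussian model with known variance, no intercept, $X$ uniform on $[-1,1]^2$, $K_0=1$, $K=2$ and $\beta_1^0=(1,0)$. Their proof uses $L_n(\widehat G_n)\ge L_n(G_0)$ with penalties charged to $G_0$ for only $K_0$ components. That comparison is not available for the $K$-component criterion (1), which is the one their algorithm maximizes. Their sparsity conclusion remains true, because the emptied components have $\widehat\beta_j=0$.

**Remark 3.** Either regime can be chosen without knowing $s_*$. The choice $C_n=\max\{1,\,n\lambda_n^2/\sqrt{\log(1/\lambda_n)}\}$ gives $\kappa_n\to\infty$, and hence the clusters and groupwise selection intended by KLNH. A constant $C_n$ with $n\lambda_n^2/\log n\to\infty$ gives $\kappa_n\to0$. If $s_*\ge1$, the number of nonzero vectors $\widehat\beta_j$ then estimates $K_0$ consistently. For a standard kernel with fixed $p$, SCAD, $C_n=C$ and $\lambda_n^2=\tau\log n/n$, the transition occurs at $\tau=C/\{(b+1)s_*\}$.

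## 5 Summary and Discussion

The OMPLE selects features at the tuning level of regular models, even when the atoms converge very slowly and $p$ is much larger than $n$. The behaviour of its surplus components is decided by the single ratio $\kappa_n$.

The results have limits. They concern global maximizers, and local maxima reached by EM may behave differently. The true measure is fixed, the features are bounded, and $M$ is not explicit. We treat the logarithmic weight penalty and the class (P1), which contain the examples that KLNH verify but not every penalty their conditions admit. For nonstandard kernels, we do not know whether $\log(np)$ can be replaced by $\log(2p)$. When $\kappa_n\to s_*$, Theorem 1 still applies, but we do not determine $|\widehat J_0|$.

## Appendix A. Notation and Regularity Conditions

### A.1 Notation

The letter $A$ denotes a positive constant that may change from line to line. It may depend on the model and on the constants in the conditions, but not on $n$, $p$, $M$ or $\epsilon$. We write $\mathbb P_0$ for the true law, $\mathbb P_n$ for the empirical measure, and $\|\cdot\|_{L^2}$ for the norm of $L^2(P_X\otimes\nu)$. We put
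$$\bar q_G=(q_G+q_0)/2,\qquad \bar f(y)=\sup_{\theta\in T}f(y;\theta).$$
For a measure $H$ on $T$, let $f_H=\int f(\cdot\,;\theta)\,dH(\theta)$.

### A.2 Regularity Conditions

**(R)** The kernel is positive, and $\log f(y;\cdot)$ is twice continuously differentiable on $T$. For some $F(y)\ge1$ with $\int F^2\bar f\,d\nu<\infty$, we have $\|\nabla\log f\|\le F$ and $|\partial_\eta^2\log f|\le F^2$ on $T$. The ratio $U=f(Y;\alpha_1^0,\phi_1^0)/q_0(Y|X)$ has finite variance.

For standard kernels we may take $F=A(1+y^2)$. In addition, $U\le Ae^{A|Y|}$ and $\bar f$ has all exponential moments, so (R) holds.

Regard $\log q_G(y|x)$ as a function of the $K$ linear predictors. Let $\tau_j$ be the posterior weights, and let $l_j',l_j''$ be the $\eta$-derivatives of $\log f$ at the $j$th atom. The Hessian equals $\operatorname{diag}\{\tau_j(l_j''+l_j'^2)\}-(\tau_jl_j')_j(\tau_jl_j')_j^\top$. Hence
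$$\|\text{Hessian}\|_{\rm op}\le3F(y)^2. \tag{A.1}$$
With $B=1+\int F^2\bar f\,d\nu$, the event $\mathcal E_n=\{\sum_iF(Y_i)^2\le Bn\}$ has probability tending to one.

The next condition is used only to verify (W).

**(D)** There is $t_*>0$, independent of $n$, such that $P_X(|v_0+v^\top X|<t_*)\le1/(2K)$ for every unit vector $(v_0,v)\in\mathbb R^{p+1}$.

For fixed $p$ and $P_X$, compactness gives (D) whenever hyperplanes have probability zero. For growing $p$, it holds if $P_X$ is log-concave and the second moment matrix of $(1,X)$ has eigenvalues bounded below (Carbery and Wright, 2001). The uniform law on the cube is an example.

## Appendix B. Proof of the Main Results

### B.1 Proof of Theorem 1

Put
$$\Lambda(G)=\frac{\ell_n(G)-\ell_n(G_0)}{nc_n},\qquad \Pi(G)=\frac{\operatorname{pen}(G)}{nc_n},\qquad \Gamma=\frac{3B}a,\qquad A_1=2Ks_0+4,$$
and fix
$$0<\epsilon<\frac{a^2}{8\Gamma(A_1+2)}. \tag{B.1}$$

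**Step 1: A uniform upper bound.** We apply Proposition C.2, in which $\mathcal N(G)=\sum_{j,l}\min(|\beta_{jl}|\sqrt{n/\xi_n},1)$. For $M\ge1$, (4) and (P1) give
$$\xi_n\mathcal N(G)\le\frac{n\lambda_n^2}{\sqrt M}\sum_{j,l}\min\Big(\frac{|\beta_{jl}|}{\lambda_n},1\Big)\le\frac n{a^2\sqrt M}\sum_{j,l}r_{\lambda_n}(\beta_{jl}),\qquad \xi_n\le\frac{nc_n}{aM}.$$
Take $\epsilon'=\epsilon\inf_nC_n$ in that proposition, and note that $nc_n\to\infty$. If $M$ is large enough in terms of $\epsilon$, then with probability tending to one,
$$\Lambda(G)\le-\frac{h^2(G)}{64c_n}+\epsilon\{1+\Pi(G)\}\quad\text{for all }G\in\mathcal G_K. \tag{B.2}$$

**Step 2: Two competitors.** Let $G^\dagger$ be obtained from $G_0$ by splitting an atom with $p_k=s_*$ into $K-K_0+1$ equal copies. Then $\Lambda(G^\dagger)=0$, and by (P0),
$$\Pi(G^\dagger)=s_0+(K-K_0)s_*+o(1).$$

For the second competitor, put $t_n=\sqrt{C_n/n}$ and $w=(K-K_0)t_n\to0$. Let $G^\ddagger$ consist of $(1-w)G_0$ and $K-K_0$ atoms $(\alpha_1^0,0,\phi_1^0)$, each of weight $t_n$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $U$ has mean one,
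$$\ell_n(G^\ddagger)-\ell_n(G_0)\ge w\sum_i(U_i-1)-w^2\sum_i(U_i-1)^2=O_p(\sqrt{C_n}+C_n)=o_p(nc_n).$$
Moreover,
$$C_n\log(1/t_n)=C_n\log(1/\lambda_n)+\tfrac12C_n\log(n\lambda_n^2/C_n),$$
and the last term is $o(nc_n)$ by (P0). Thus $\Pi(G^\ddagger)=s_0+(K-K_0)\kappa_n+o(1)$.

Set $b_n=\min(s_*,\kappa_n)$ and $V_n=s_0+(K-K_0)b_n\le Ks_0$. With probability tending to one, every OMPLE satisfies
$$\Lambda(\widehat G_n)-\Pi(\widehat G_n)\ge-V_n-\epsilon. \tag{B.3}$$
From now on we work on the intersection of $\mathcal E_n$ with the events (B.2) and (B.3), and take $n$ large.

**Step 3: Accounting for the penalty.** Combining (B.2) and (B.3) gives
$$\frac{h^2(\widehat G_n)}{64c_n}+(1-\epsilon)\Pi(\widehat G_n)\le V_n+2\epsilon .$$
Therefore
$$h(\widehat G_n)\le A\lambda_n,\qquad \Pi(\widehat G_n)\le2Ks_0+2,\qquad \Pi(\widehat G_n)\le V_n+A_1\epsilon. \tag{B.4}$$

By (W), each $\widehat J_k$ with $k\ge1$ is nonempty, and $\widehat\pi_j\le A'_\delta\lambda_n$ for $j\in\widehat J_0$. The weight of such a $j$ contributes at least
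$$\frac{C_n}{nc_n}\log\frac1{A'_\delta\lambda_n}=\kappa_n-o(1)$$
to $\Pi(\widehat G_n)$. If $j\in\widehat J_k$ and $l\in S_k$, then $|\widehat\beta_{jl}|\ge\delta_0$, so this coefficient is nonzero and contributes exactly one.

Call all remaining pairs $(j,l)$ *null*, and let $Q=\sum_{\text{null}}r_{\lambda_n}(\widehat\beta_{jl})/c_n$. Define the excess cost
$$\mathcal X=\sum_{k=1}^{K_0}(|\widehat J_k|-1)(p_k-b_n)+|\widehat J_0|(\kappa_n-b_n),$$
a sum of nonnegative terms. Since $\sum_k(|\widehat J_k|-1)+|\widehat J_0|=K-K_0$,
$$\Pi(\widehat G_n)\ge\sum_k|\widehat J_k|p_k+|\widehat J_0|\kappa_n+Q-\epsilon=V_n+\mathcal X+Q-\epsilon .$$
Together with (B.3) and (B.4), this yields
$$\mathcal X+Q\le(A_1+1)\epsilon,\qquad \Lambda(\widehat G_n)\ge-2\epsilon. \tag{B.5}$$
By (B.1), $Q<a^2/(8\Gamma)<a$. The lower bound in (P1) then gives
$$\sum_{\text{null}}|\widehat\beta_{jl}|\le\frac{a\lambda_n}{8\Gamma}. \tag{B.6}$$

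**Step 4: Null coefficients vanish.** Suppose that $\widehat\beta_{jl}\ne0$ for a null pair. For $t\in[0,1]$, let $G_t$ be $\widehat G_n$ with this coefficient replaced by $\operatorname{sign}(\widehat\beta_{jl})\lambda_nt$. By (B.6) and the choice of $\delta_0$, the modified vector lies in $\Omega_1$.

Put $g(t)=\Lambda(G_t)$ and $t_0=|\widehat\beta_{jl}|/\lambda_n\le a/(8\Gamma)$. By (A.1), $|g''|\le\Gamma$. Since $L_n(\widehat G_n)$ is at least the value of $L_n$ at $t=0$, we have $g(t_0)-g(0)\ge at_0$. The mean value theorem gives $g'(t_0)\ge a-\Gamma t_0\ge a/2$. At $t_1=t_0+a/(2\Gamma)\le1$, it follows that
$$g(t_1)\ge g(t_0)+\frac{a^2}{8\Gamma}\ge\frac{a^2}{8\Gamma}-2\epsilon .$$
On the other hand, $\Pi(G_{t_1})\le\Pi(\widehat G_n)+1$, so (B.2) and (B.4) give $g(t_1)\le A_1\epsilon$. This contradicts (B.1), and proves (i) and (ii).

**Step 5: Wasserstein consistency.** The estimator now uses only the features in $S$, and $h(\widehat G_n)\le A\lambda_n$. Any sequence of measures with these properties has a convergent subsequence. Its limit $G_*$ has $h(G_*)=0$ and, by (W), is carried by the true atoms.

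If $G_*\ne G_0$, extend the segment from $G_0$ through $G_*$ until a weight vanishes. The resulting measure has density $q_0$ and omits a true atom, contrary to (W). Hence $G_*=G_0$. $\blacksquare$

### B.2 Proof of Theorem 2

Decrease $\epsilon$ so that (B.5) gives $\mathcal X<\min(\gamma,1)$.

In case (i), $b_n=s_*$. Each index in $\widehat J_0$ adds at least $\gamma$ to $\mathcal X$, and each extra index in a set $\widehat J_k$ with $p_k>s_*$ adds at least one. Neither can occur. In case (ii), $b_n=\kappa_n$, and an extra index in any $\widehat J_k$, $k\ge1$, would add at least $\gamma$. This proves both statements.

For the last assertion, apply Proposition C.2 to the submodel with features $X_S$ and $\epsilon'=\inf_nC_n/2$. There $\xi_n$ and $\mathcal N(G)$ are bounded. So, with probability tending to one, all $G$ that use only $S$ satisfy
$$\ell_n(G)-\ell_n(G_0)\le\frac{C_n}2\sum_j\log\frac1{\pi_j}+O_p(1), \tag{B.7}$$
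where the $O_p(1)$ term does not depend on $G$.

In case (i), $\widehat G_n$ uses only $S$ and has the same coefficient penalty as $G^\dagger$. Hence $L_n(\widehat G_n)\ge L_n(G^\dagger)$ gives
$$C_n\sum_j\log(1/\widehat\pi_j)\le\ell_n(\widehat G_n)-\ell_n(G_0)+AC_n .$$
By (B.7), $\sum_j\log(1/\widehat\pi_j)=O_p(1)$. $\blacksquare$

### B.3 Proof of Theorem 3

Let $\mathcal F_n$ be generated by $(X_{iS},Y_i)$, $i\in[n]$. Let $\Lambda_n^S$ be the maximum of $L_n(G)-\ell_n(G_0)$ over those $G$ that use only $S$. It is $\mathcal F_n$-measurable, and it is bounded above in probability by (B.7), whose proof did not use $C_n=o(n\lambda_n^2)$. On $\mathcal S_n$, it is also the maximum over $\mathcal G_K$.

Fix a component $(\pi^\dagger,\Phi^\dagger)$ of $G^\dagger$, and put
$$\psi_i=\frac{\pi^\dagger\,\partial_\eta f(Y_i;\theta(X_i,\Phi^\dagger))}{q_0(Y_i|X_i)},\qquad \Sigma_l=\sum_iX_{il}\psi_i .$$
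The $\psi_i$ are $\mathcal F_n$-measurable, $|\psi_i|\le F(Y_i)$, and $\mathbb E(\psi_i^2|X_i)>0$.

Change the coefficient $l\notin S$ of this component from $0$ to $t$. On $\mathcal E_n$, (A.1) shows that the log-likelihood becomes at least $\ell_n(G_0)+t\Sigma_l-3Bnt^2/2$. The total penalty is at most $A(n\lambda_n^2+C_n)$. For $z=o(\sqrt n)$, the choice $t=\pm z/(3B\sqrt n)$ is feasible. Thus $\mathcal S_n$ fails on $\mathcal E_n$ whenever
$$\max_{l\notin S}|\Sigma_l|\ge z\sqrt n\qquad\text{and}\qquad \frac{z^2}{6B}>\Lambda_n^S+A(n\lambda_n^2+C_n). \tag{B.8}$$

**Part (i).** Choose a constant $z$ for which the second inequality in (B.8) has probability at least $1/2$. Choose $l\notin S$ such that $X_l$ is not a function of $X_S$.

Given $\mathcal F_n$, the terms of $\Sigma_l$ are independent. Almost surely, the conditional variance of $\Sigma_l/\sqrt n$ tends to $\sigma^2=\mathbb E\{\psi_1^2\operatorname{Var}(X_{1l}|X_{1S})\}>0$, and $\max_i|\psi_i|=o(\sqrt n)$. By Lindeberg's theorem, whatever the conditional mean,
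$$\liminf_n\mathbb P_0\big(|\Sigma_l|\ge z\sqrt n\mid\mathcal F_n\big)\ge\Pr\{N(0,\sigma^2)>z\}>0 .$$
The claim follows from (B.8).

**Part (ii).** For some $c>0$, with probability tending to one, at least $cn$ indices have $|\psi_i|\ge c$. Condition on such a realization of $\mathcal F_n$. For an integer $1\le k\le cn/2$, form $k$ disjoint blocks of these indices, each of size at least $cn/(2k)$.

The sum of $X_{il}\psi_i$ over a block is symmetric, has variance at least $n/(Ak)$, and has bounded kurtosis. By the Paley–Zygmund inequality, it exceeds $c'\sqrt{n/k}$ with probability at least $c''$, for constants $c'>0$ and $c''\in(0,1)$. The sum over the remaining indices is nonnegative with probability at least $1/2$. Therefore
$$\mathbb P_0\big(\Sigma_l\ge c'\sqrt{nk}\mid\mathcal F_n\big)\ge(c'')^k/2 .$$

Take $k=\lfloor\log p/\{2\log(1/c'')\}\rfloor$. The $\Sigma_l$ are conditionally independent, so the first inequality in (B.8), with $z=c'\sqrt k$, fails with conditional probability at most $(1-p^{-1/2}/2)^{p-|S|}\to0$. Since $z^2\asymp\log p\to\infty$, the second inequality holds with probability tending to one if $\epsilon_0$ is small. $\blacksquare$

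### B.4 Proof of Theorem 4

With $\xi_n=\log(np)$, Proposition C.2 does not use (W), so (B.2) holds. In Step 2 of Appendix B.1 use only $G^\dagger$, and set $b_n=s_*$. Its weight penalty contributes at most $A\zeta$ to $\Pi$, which is less than $\epsilon$ for small $\zeta_0$. Hence (B.3) and (B.4) hold.

By identifiability and compactness, $h(\widehat G_n)\le A\lambda_n$ forces $W_1(\widehat G_n,G_0)\to0$. Also, (B.4) gives $\widehat\pi_j\ge\exp\{-(2Ks_0+2)/\zeta\}$ for every $j$. Thus $\widehat J_0$ is eventually empty, and every other $\widehat J_k$ is nonempty. The rest of Steps 3 and 4 applies unchanged. $\blacksquare$

## Appendix C. Additional Results

### C.1 Condition (W) for the Standard Kernels

For Gaussian mixtures without covariates, Nguyen et al. (2026, Theorem 6.4) prove a quantitative bound on the fitted mass away from the true atoms. We give a short proof of the qualitative version (C.1) needed here, and then pass to regression.

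**Proposition C.1.** *For a standard kernel, (D) implies (W).*

**Proof. Stage 1: Mixtures without covariates.** Fix $\delta'>0$. Let $H,H'$ be probability measures on $T$ with at most $K$ atoms each. We claim that if an atom $\theta_1$ of $H$, of weight $\pi_1$, is at distance at least $\delta'$ from all atoms of $H'$, then
$$\pi_1\le A(\delta')\,\|f_H-f_{H'}\|_{L^1(\nu)}. \tag{C.1}$$

Suppose not, and take a sequence along which the ratio of the norm to $\pi_1$ tends to zero and all atoms converge. Let $\theta^*=\lim\theta_1$, and let $I$ index the atoms of $H$ that tend to $\theta^*$. Let $\vartheta_1,\dots,\vartheta_m$, $m\le2K-1$, be the other atoms of $H$ and $H'$. Their limits differ from $\theta^*$.

It suffices to find uniformly bounded functions $g$ such that $\int gf(\cdot\,;\vartheta_i)\,d\nu=0$ for all $i$, while $\int gf(\cdot\,;\theta_j)\,d\nu$ has a common nonzero limit for $j\in I$. Indeed, $|\int g(f_H-f_{H'})\,d\nu|$ is then at least a constant times $\sum_{j\in I}\pi_j\ge\pi_1$, a contradiction.

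The Poisson and Binomial kernels have the form $f(y;\eta)=k_ye^{y\eta-\Psi(\eta)}$, with $k_y>0$ for $y=0,\dots,2K-1$. Write $\prod_i(t-e^{\vartheta_i})=\sum_ya_yt^y$, and take $g(y)=a_y/k_y$. Then
$$\int gf(\cdot\,;\eta)\,d\nu=e^{-\Psi(\eta)}\prod_i(e^\eta-e^{\vartheta_i}),$$
as required.

For the Gaussian kernel, let $Q_\theta(y)=-(y-\eta)/\phi$, and let $\partial$ denote differentiation in $y$. For a polynomial $P$,
$$(\partial-Q_\vartheta)\{Pf(\cdot\,;\theta)\}=\{P'+(Q_\theta-Q_\vartheta)P\}f(\cdot\,;\theta).$$
Define
$$\mathcal D=(\partial-Q_{\vartheta_m})^{2^{m-1}}\cdots(\partial-Q_{\vartheta_2})^2(\partial-Q_{\vartheta_1}).$$
The first $i-1$ blocks multiply $f(\cdot\,;\vartheta_i)$ by a polynomial of degree less than $2^{i-1}$, and the $i$th block differentiates this polynomial $2^{i-1}$ times. So $\mathcal Df(\cdot\,;\vartheta_i)=0$.

The coefficients of $\mathcal D$ converge to those of an operator $\mathcal D^*$. If $P\ne0$ and $\theta\ne\vartheta$, then $P'+(Q_\theta-Q_\vartheta)P\ne0$ by comparison of degrees. Hence $\mathcal D^*f(\cdot\,;\theta^*)\ne0$. Choose a smooth compactly supported $g_0$ with $\int g_0\,\mathcal D^*f(\cdot\,;\theta^*)\,dy=1$. The image of $g_0$ under the adjoint of $\mathcal D$ is the required $g$.

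**Stage 2: Regression.** Suppose an atom $\Phi$ of weight $\pi$ is more than $\delta$ from each atom $\Phi'$ of the other measure. For each $\Phi'$, either the dispersions or the vectors $(\alpha,\beta)$ differ by at least $\delta/2$. By (D) and a union bound, with probability at least $1/2$,
$$\|\theta(X,\Phi)-\theta(X,\Phi')\|\ge\delta\min(1,t_*)/2\quad\text{for all }\Phi'.$$
Apply (C.1) conditionally on $X$ and integrate. The $L^1$ distance between $q_G$ and $q_0$ is at most $2h(G)$, so (W) follows. $\blacksquare$

### C.2 A Uniform Bound on the Likelihood Ratio

Put $\sigma_n=\sqrt{\xi_n/n}$ and $\mathcal N(G)=\sum_{j,l}\min(|\beta_{jl}|/\sigma_n,1)$.

**Proposition C.2.** *Assume (R). Take $\xi_n=\log(np)$ or, for a standard kernel satisfying (W), $\xi_n=\log(2p)$. There is a constant $A$ such that, for each $\epsilon'>0$ and some $Z_n=O_p(1)$, with probability tending to one,*
$$\ell_n(G)-\ell_n(G_0)\le-\frac{nh^2(G)}{64}+A\xi_n\{1+\mathcal N(G)\}+\epsilon'\sum_j\log\frac1{\pi_j}+Z_n\quad\text{for all }G\in\mathcal G_K .$$

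We need three lemmas. Say that $\mathcal G\subset\mathcal G_K$ has *local complexity* at most $\chi\ge1$ if, for all $t\in[n^{-1/2},3]$ and $v\in(0,1]$, the set $\{\sqrt{\bar q_G}:G\in\mathcal G,\ h(G)\le t\}$ is covered by at most $(2/v)^\chi$ brackets of $L^2$-width $vt$. Obtaining width $Avt$ instead changes $\chi$ only by a constant factor.

**Lemma C.3.** *If $\mathcal G$ has local complexity at most $\chi$, then for every $z\ge0$, with probability at least $1-Ae^{-z}$,*
$$\sup_{G\in\mathcal G}\{\ell_n(G)-\ell_n(G_0)+nh^2(G)/16\}\le A(\chi+z).$$

**Proof.** Let $g_G=\log(\bar q_G/q_0)$. Concavity gives $\log(q_G/q_0)\le2g_G$. The Kullback–Leibler divergence dominates the squared Hellinger distance, and $|\sqrt{\bar q_G}-\sqrt{q_0}|\ge|\sqrt{q_G}-\sqrt{q_0}|/4$. Hence $\mathbb P_0g_G\le-h^2(G)/16$.

Let $t_0^2=A_2(\chi+z)/n$, with $A_2$ large, and suppose first that $t_0\le3$. The entropy integral at radius $t$ is at most $At\sqrt\chi$, so Lemma D.1 applies at every radius $t_i=2^it_0\le3$. The failure probabilities sum to at most $Ae^{-z}$.

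Since $h\le\sqrt2$, each $G$ has such a radius with $h(G)\le t_i\le\max\{t_0,2h(G)\}$. Off the failure events,
$$\mathbb P_ng_G\le-\frac{h^2(G)}{16}+\frac{t_0^2+4h^2(G)}{128},$$
which gives the claim.

If $t_0>3$, then $n\le A(\chi+z)$. By Markov's inequality, $\sum_i\log\{\bar f(Y_i)/q_0(Y_i|X_i)\}\le n\log\int\bar f\,d\nu+z$ with probability at least $1-e^{-z}$. This suffices. $\blacksquare$

Now consider a standard kernel. In the Gaussian case, call an atom *heavy* if $\phi>\frac32\max_k\phi_k^0$. All other atoms, and all Poisson and Binomial atoms, are *light*. Let $T_\circ\subset T$ be the compact set of light values of $\theta$.

There is a bounded complex neighbourhood $\mathcal O$ of $T_\circ$ on which $f(y;\cdot)$ is holomorphic and such that $f^*(y)=\sup_{\mathcal O}|f(y;\cdot)|$ satisfies
$$\sup_x\int\frac{f^*(y)^2}{q_0(y|x)}\,d\nu(y)\le A. \tag{C.2}$$
In the Gaussian case, put $\phi_+=\max_k\phi_k^0$ and take $\operatorname{Re}(1/\phi)\ge0.6/\phi_+$ on $\mathcal O$. The integrand is then at most $A\exp(-0.1y^2/\phi_++A|y|)$. In the other cases, take a thin rectangle in the $\eta$-plane. The integrand is then at most $A^{y+1}/y!$.

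For $r\ge0$, define the polynomial $\varphi_r(\theta)=\int y^rf(y;\theta)\,dy$ in the Gaussian case, and $\varphi_r(\theta)=\eta^r$ otherwise. It has degree at most $r$. For $w=(a_i,\theta_i)_{i\in[2K]}$ in $\mathcal W=([-1,1]\times T_\circ)^{2K}$, put
$$\Delta(y;w)=\sum_ia_if(y;\theta_i),\qquad \mu_r(w)=\sum_ia_i\varphi_r(\theta_i).$$

**Lemma C.4.** *There is $N\ge1$ such that, with $\mu=(\mu_0,\dots,\mu_N)$, the following hold.*

*(i) For all $y$ and all $w,w'\in\mathcal W$, we have $|\Delta(y;w)|\le Af^*(y)\|\mu(w)\|$ and*
$$|\Delta(y;w)-\Delta(y;w')|\le Af^*(y)\big\{\|\mu(w)-\mu(w')\|+\|\mu(w')\|\,\|w-w'\|\big\}.$$

*(ii) If $H,H'$ are probability measures on $T$ with at most $K$ atoms each, then for $r\le N$,*
$$\Big|\int\varphi_r\,d(H-H')\Big|\le A\|\sqrt{f_H}-\sqrt{f_{H'}}\|_{L^2(\nu)} .$$

**Proof.** (i) By Hilbert's basis theorem, there is $N$ such that all the polynomials $\mu_r$ lie in the ideal generated by $\mu_0,\dots,\mu_N$.

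Each $f(y;\cdot)$ is a locally uniform limit on $\mathcal O$ of linear combinations of the $\varphi_r$. For the discrete kernels this is Runge's theorem. For the Gaussian kernel, truncate the integral and the series in
$$f(y;\theta)=\frac1{2\pi}\int e^{-\mathrm ity}e^{\mathrm it\eta-t^2\phi/2}\,dt,\qquad e^{\mathrm it\eta-t^2\phi/2}=\sum_{r\ge0}\frac{(\mathrm it)^r}{r!}\varphi_r(\theta).$$

Fix $w_0\in\mathcal W$ and a small polydisc centred at $w_0$. Let $\mathcal B$ consist of the bounded holomorphic functions on this polydisc whose germs at $w_0$ lie in the ideal generated by $\mu_0,\dots,\mu_N$. By Lemma D.3, $\mathcal B$ is a Banach space under the supremum norm and contains every $\Delta(y;\cdot)$. The norm of $\Delta(y;\cdot)$ is at most $Af^*(y)$.

Let $\mathcal B_m$ consist of the elements that can be written as $\sum_{r\le N}\mu_rg_r$ on the polydisc shrunk by the factor $m$, with $g_r$ holomorphic and $|g_r|\le m$. These sets are convex, symmetric and, by Montel's theorem, closed. Their union is $\mathcal B$. By Baire's theorem, one of them contains a ball about zero.

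Consequently, on a polydisc that does not depend on $y$,
$$\Delta(y;w)=\sum_{r\le N}\mu_r(w)g_r(y;w),\qquad |g_r|\le Af^*(y).$$
By Cauchy's estimates, $g_r(y;\cdot)$ is $Af^*(y)$-Lipschitz on a smaller polydisc. A finite smooth partition of unity gives a representation with the same two bounds on all of $\mathcal W$. Both inequalities follow.

(ii) In the Gaussian case, apply the Cauchy–Schwarz inequality to $\int y^r(f_H-f_{H'})\,dy$.

In the discrete cases, interpolate the smooth function $t\mapsto(\log t)^re^{\Psi(\log t)}$ at the at most $2K$ distinct points $e^\eta$, where $\eta$ ranges over the atoms of $H$ and $H'$. Divided differences are bounded by derivatives, so the interpolant $\sum_{y\le2K-1}a_yt^y$ has bounded coefficients. Then
$$\int\varphi_r\,d(H-H')=\sum_{y\le2K-1}\frac{a_y}{k_y}\{f_H(y)-f_{H'}(y)\},$$
which gives the bound. $\blacksquare$

Let $\mathcal G^{(m)}$, $0\le m\le Kp$, consist of the $G\in\mathcal G_K$ with at most $m$ nonzero coefficients $\beta_{jl}$.

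**Lemma C.5.** *Let $n\ge3$.*

*(i) Under (R), $\mathcal G^{(m)}$ has local complexity at most $A(m+1)\log(np)$.*

*(ii) For a standard kernel satisfying (W), it has local complexity at most $A(m+1)\log(2p\log n)$. The subclass without heavy atoms has local complexity at most $A(m+1)\log(2p)$.*

**Proof.** Fix the set of coefficients allowed to be nonzero and, in (ii), the set of heavy indices. There are at most $2^K(Kp+1)^m$ choices. The free parameters form a vector $\vartheta\in\mathbb R^d$ with bounded entries, where $d\le m+3K$. Throughout, we consider only $G$ with $h(G)\le t$.

(i) We have $|q_G-q_{G'}|\le F\bar f\,\|\vartheta-\vartheta'\|_1$. Cubes of side $(vt)^2/d$ therefore give brackets for $\sqrt{\bar q_G}$ of width $Avt$. There are at most $(Adn/v^2)^d$ cubes, which proves (i).

(ii) **Stage 1: Decomposition.** Let $w_G(x)\in\mathcal W$ list the pairs $(\pi_j,\theta(x,\Phi_j))$ for the light atoms and the pairs $(-\pi_k^0,\theta(x,\Phi_k^0))$, padded with zero weights. Write $\Delta_G=\Delta(y;w_G(x))$ and $\mu_G(x)=\mu(w_G(x))$. Let $u_G$ be the part of $q_G$ that comes from heavy atoms. Then
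$$2\bar q_G=2q_0+\Delta_G+u_G,\qquad q_0+\Delta_G\ge0,\qquad u_G\ge0 .$$

By (W), the heavy atoms have total weight at most $At$. Lemma C.4 and (C.2) therefore give
$$\|\mu_G\|_{L^2(P_X)}\le At,\qquad \|\Delta_G/\sqrt{q_0}\|_{L^2}\le At. \tag{C.3}$$
Moreover,
$$\frac{u_G}{\sqrt{q_0+u_G}}\le3\big(\sqrt{2q_0+u_G}-\sqrt{2q_0}\big)\le3\big|\sqrt{2\bar q_G}-\sqrt{2q_0}\big|+\frac{3|\Delta_G|}{\sqrt{q_0}} .$$
Hence
$$\|u_G/\sqrt{q_0+u_G}\|_{L^2}\le At. \tag{C.4}$$

**Stage 2: Light atoms.** Each entry of $\mu_G(x)$ is a polynomial in $x$ of degree at most $N$. Let $e_1,\dots,e_D$, with $D\le(p+1)^N$, be an orthonormal basis of such polynomials in $L^2(P_X)$. Outside a single null set, each such polynomial equals its expansion in this basis.

The $(N+1)D$ coordinates of $\mu_G$ are polynomials in $\vartheta$ of degree at most $N+1$. By (C.3), they lie in $[-At,At]$. Record the sign of the difference between each coordinate and each multiple of $vt/D$ in this interval. This involves at most $AD^2/v$ polynomials, so Lemma D.2 allows at most $(AD^2/v)^d$ sign vectors. Record also the cube of side $v/d$ that contains $\vartheta$.

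These records divide the class into cells, whose number has logarithm at most $A(m+1)\log(2p/v)$. If $G$ and $G'$ share a cell, Lemma C.4(i) gives
$$\frac{|\Delta_G-\Delta_{G'}|}{\sqrt{q_0}}\le\frac{Af^*(y)}{\sqrt{q_0}}\Big\{\frac{vt}D\sum_{i=1}^D|e_i(x)|+v\|\mu_{G'}(x)\|\Big\}. \tag{C.5}$$
By (C.2) and (C.3), the right side has $L^2$ norm at most $Avt$.

**Stage 3: Heavy atoms.** This stage is needed only when there are heavy atoms, so the kernel is Gaussian. Put $\rho=\min(vt,1)$. There is a set $\mathcal Y_\rho$ with $\int_{\mathcal Y_\rho^c}\bar f\,d\nu\le\rho^2$ on which $F\le F_\rho:=A\log(2/\rho)$. Note that $F_\rho\le A(\log n)/v$.

Refine the cubes to side $v/(dF_\rho)$. For each heavy $j$, record whether $\pi_j\le\rho^2$ and, if not, the integer part of $v^{-1}\log\pi_j$. This multiplies the number of cells by at most $\{A(\log n)/v\}^{Ad}$.

Within a cell, each heavy term of $q_G$ is either bounded by $\rho^2\bar f$ or varies by a factor of at most $e^{2v}$ on $\mathcal Y_\rho$. Thus
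$$|u_G-u_{G'}|\le7v\,u_{G'}+\omega,\qquad \omega=(K\rho^2+1_{\mathcal Y_\rho^c})\bar f,\qquad \|\sqrt\omega\|_{L^2}\le Avt .$$
If there are no heavy atoms, take $\omega=0$.

**Stage 4: Brackets.** If $z\ge0$, $z'>0$ and $|z-z'|\le\epsilon_1+\epsilon_2$, then $|\sqrt z-\sqrt{z'}|\le\epsilon_1/\sqrt{z'}+\sqrt{\epsilon_2}$. Since $2\bar q_{G'}\ge q_0+u_{G'}$, two members of a cell satisfy
$$\big|\sqrt{2\bar q_G}-\sqrt{2\bar q_{G'}}\big|\le\frac{|\Delta_G-\Delta_{G'}|}{\sqrt{q_0}}+\frac{7v\,u_{G'}}{\sqrt{q_0+u_{G'}}}+\sqrt\omega .$$
Fix one $G'$ in each cell. By (C.4) and (C.5), the right side is dominated by a function that does not depend on $G$ and has $L^2$ norm at most $Avt$. Each cell therefore lies in one bracket of width $Avt$, and counting the cells proves (ii). $\blacksquare$

**Proof of Proposition C.2. Stage 1: Sparse measures.** Apply Lemma C.3 to the classes in Lemma C.5, with $z+m$ in place of $z$, and sum the failure probabilities over $m$. We obtain $Z_n=O_p(1)$ such that, for all $m$ and all $G\in\mathcal G^{(m)}$,
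$$\ell_n(G)-\ell_n(G_0)\le-nh^2(G)/16+A(m+1)\xi_n+Z_n .$$
The only exception occurs when $\xi_n=\log(2p)$ and $G$ has a heavy atom. Then an additional term $A(m+1)\log\log n$ appears.

If $p\ge\sqrt{\log n}$, this term is absorbed in $A(m+1)\xi_n$. Otherwise $m\le K\sqrt{\log n}$, and the term is $o(\log n)$. A heavy atom has $\pi_j\le Ah(G)$ by (W). Distinguishing whether or not $\pi_j\ge n^{-1/4}$, we get
$$\frac{nh^2(G)}{32}+\epsilon'\log\frac1{\pi_j}\ge\min\Big\{\frac{\sqrt n}A,\ \frac{\epsilon'}4\log n\Big\},$$
which exceeds the additional term for large $n$. In all cases, therefore, for all $m$ and all $G\in\mathcal G^{(m)}$,
$$\ell_n(G)-\ell_n(G_0)\le-\frac{nh^2(G)}{32}+A(m+1)\xi_n+\epsilon'\sum_j\log\frac1{\pi_j}+Z_n. \tag{C.6}$$

**Stage 2: General measures.** Fix the data in $\mathcal E_n$, and let $G\in\mathcal G_K$. Call $\beta_{jl}$ small if $|\beta_{jl}|<\sigma_n$, and let $z_j$ be the $\ell_1$ norm of the small part of $\beta_j$.

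If $z_j>0$, replace that part by the average of $k_j=\lceil z_j/\sigma_n\rceil$ independent random vectors. Each of them equals $z_j\operatorname{sign}(\beta_{jl})$ times the $l$th unit vector with probability $|\beta_{jl}|/z_j$, where $l$ ranges over the small coordinates. Leave all other parameters unchanged. Call the result $\widetilde G$, and write $\widetilde{\mathbb E}$ for expectation over this sampling.

We have $\widetilde{\mathbb E}\widetilde\beta_j=\beta_j$ and $\|\widetilde\beta_j\|_1=\|\beta_j\|_1$. The measure $\widetilde G$ has at most $\mathcal N(G)+K$ nonzero coefficients. For every $x\in[-1,1]^p$,
$$\sum_j\widetilde{\mathbb E}\{x^\top(\widetilde\beta_j-\beta_j)\}^2\le\sum_{j:z_j>0}\frac{z_j^2}{k_j}\le\sigma_n^2\,\mathcal N(G).$$
A second-order expansion and (A.1) give
$$\widetilde{\mathbb E}\,\ell_n(\widetilde G)\ge\ell_n(G)-\tfrac32B\,\xi_n\mathcal N(G).$$

By convexity of the squared Hellinger distance and $|\partial_\eta\sqrt f|\le F\sqrt{\bar f}/2$, we also have $\widetilde{\mathbb E}\|\sqrt{q_{\widetilde G}}-\sqrt{q_G}\|_{L^2}^2\le A\sigma_n^2\mathcal N(G)$. Hence
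$$n\,\widetilde{\mathbb E}h^2(\widetilde G)\ge nh^2(G)/2-A\xi_n\mathcal N(G).$$
Inequality (C.6) holds for every realization of $\widetilde G$. Averaging it and using the last two displays proves the proposition. $\blacksquare$

## Appendix D. Auxiliary Results

The first result is the form of van de Geer's inequality used for likelihood ratios.

**Lemma D.1** (van de Geer, 2000, Theorem 5.11 with Lemmas 7.2 and 7.3). *There is an absolute constant $A_0$ with the following property. Let $0<t\le3$, and suppose $h(G)\le t$ for all $G\in\mathcal G$. Let $N_{[\,]}(u)$ be the number of brackets of $L^2$-width $u$ needed to cover $\{\sqrt{\bar q_G}:G\in\mathcal G\}$. If*
$$\sqrt n\,t^2\ge A_0\int_0^t\{1+\log N_{[\,]}(u)\}^{1/2}\,du,$$
*then*
$$\mathbb P_0\Big\{\sup_{G\in\mathcal G}\big|(\mathbb P_n-\mathbb P_0)\log(\bar q_G/q_0)\big|\ge\frac{t^2}{128}\Big\}\le A_0\exp(-nt^2/A_0).$$

**Lemma D.2** (Warren, 1968; Goldberg and Jerrum, 1995). *A family of $s\ge d$ real polynomials of degree at most $k\ge1$ in $d$ variables takes at most $(8eks/d)^d$ sign vectors in $\{-1,0,1\}^s$. In particular, the bound $(8eks)^d$ holds for every $s\ge1$.*

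**Lemma D.3** (Hörmander, 1990, Section 6.3). *Let $\mathcal I$ be an ideal in the ring of germs of holomorphic functions at a point $w_0$. If holomorphic functions converge uniformly near $w_0$ and their germs lie in $\mathcal I$, then the germ of the limit lies in $\mathcal I$.*
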